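# Optimal Run Sizes for Model-free Screening of Black-box Models with Qualitative and Quantitative Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free screening of an expensive black-box model is usually done with one-factor-at-a-time (OFAT) designs. They need on the order of $p/\varepsilon$ runs to detect, among $p$ factors, those whose total effect is at least $\varepsilon$. In this work, we determine how many runs are really necessary. Consider bounded deterministic models with at most $s$ active factors, with no assumption on smoothness, monotonicity, or interactions. Up to universal constants, the optimal run size is $(s/\varepsilon)\log(ep/s)$ for one-shot designs and $1/\varepsilon+s\log\{ep/(1+s\varepsilon)\}$ for sequential designs. Thus the costs of having many active factors and of having small effects multiply in every one-shot design, but only add in a good sequential design. This is true even when all factors are active. The main construction is a randomized bifurcation of an OFAT design that is exactly unbiased for the total effect of every factor. It applies to continuous, discrete-numeric, ordinal, and nominal factors.

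## 1 Introduction

Simulators and machine learning pipelines often have many inputs, some quantitative and some qualitative, and a single run may take hours. Before optimizing or emulating such a model, the experimenter wants to know which inputs matter. An input may matter only in a small part of the design space. A regularization parameter, for example, may act only under one choice of solver. Screening is therefore a search over factors and over locations at the same time. This article finds the smallest number of runs with which that search can be completed.

When no surrogate model is assumed, the standard tools are one-factor-at-a-time (OFAT) designs. They include the designs of Morris (1991) and Sobol' (1993), and the maximum one-factor-at-a-time (MOFAT) designs of Xiao et al. (2023). Song and Joseph (2026) extended MOFAT designs to qualitative factors, and Yu and Joseph (2026) developed space-filling versions. With $l$ base points and $p$ factors, a standard OFAT design has $l(p+1)$ runs. Song and Joseph (2026) close by asking about more flexible run sizes, strict OFAT designs, and mixtures of OFAT and space-filling designs. Behind these questions is a more basic one: must a model-free design pay for the product of $l$ and $p$?

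Fewer runs are known to suffice under structural assumptions. Group screening (Watson, 1961) and sequential bifurcation (Bettonvil and Kleijnen, 1997) change many factors together. They rely on low-order models with known signs, so that effects within a group cannot cancel. De Castro and Janon (2015) estimate sparse Sobol' indices from random groups, assuming additivity.

The closest assumption-free results come from computer science. The junta test of Blais (2009) changes all undiscovered factors together and bisects whenever the output changes. Applied to screening with $s$ active factors and threshold $\varepsilon$, this idea gives $O(s/\varepsilon+s\log p)$ runs, the best general bound of which we are aware. For Boolean functions of small total influence, Chakrabarty and Seshadhri (2019) test monotonicity by bisecting random walks. Bao et al. (2026) estimate the largest influence with a number of queries polynomial in the total influence and the inverse accuracy.

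However, the general screening bounds above all multiply a number of factors by $1/\varepsilon$. In this work, we prove that this product is unavoidable for one-shot designs and unnecessary for sequential ones, and we find the optimal order in both cases. Table 1 gives the comparison. We also show that a sequential design can estimate every total effect above $\varepsilon$ to a prescribed relative accuracy, at a cost that adapts to the unknown number of important factors.

**Table 1.** Order of the run size for detecting total effects of size $\varepsilon$.

| Design | General case | Case $s=p=1/\varepsilon$ |
|---|---|---|
| Standard OFAT | $p/\varepsilon$ | $p^2$ |
| Group test and bisection | $s/\varepsilon+s\log p$ | $p^2$ |
| Optimal one-shot (Theorem 1) | $(s/\varepsilon)\log(ep/s)$ | $p^2$ |
| Optimal sequential (Theorem 1) | $1/\varepsilon+s\log\{ep/(1+s\varepsilon)\}$ | $p\log p$ |

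The rest of the article proceeds as follows. Section 2 reviews OFAT designs. Section 3 states the optimal run sizes and the lower bounds. Sections 4 and 5 construct the sequential designs, and Section 6 constructs the one-shot design. Section 7 concludes. All proofs are in the Supplementary Materials at the end of the article.

## 2 Background: OFAT designs and total effects

Throughout, $p\ge2$ and logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 Sobol' designs

Let $f$ be a deterministic model with $p$ independent factors. Factor $k$ is *inert* if changing it alone never changes $f$, and *active* otherwise. Given a base point $\mathbf x$, a second point $\mathbf z$, and a group $U\subseteq\{1,\dots,p\}$, let $\mathbf x^U$ agree with $\mathbf z$ on $U$ and with $\mathbf x$ elsewhere. Define
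$$
\Delta_U=f(\mathbf x^U)-f(\mathbf x),\qquad \Delta_k=\Delta_{\{k\}},\qquad V_k=\tfrac12\mathbb E\Delta_k^2,\qquad V_+=\sum_{k=1}^pV_k .
$$
We call $V_k$ the *total effect* of factor $k$. When $\mathbf z$ is an independent copy of $\mathbf x$, we have $V_k=\mathbb E\{\mathrm{Var}(f\mid \mathbf x_{\sim k})\}$. Then $V_k/\mathrm{Var}(f)$ is the total Sobol' index, and $V_+/\mathrm{Var}(f)$ is the mean dimension (Liu and Owen, 2006).

A Sobol' design draws $l$ such pairs and runs $\mathbf x,\mathbf x^{\{1\}},\dots,\mathbf x^{\{p\}}$ for each. It estimates $V_k$ by averaging $\Delta_k^2/2$ (Jansen, 1999). It detects factor $k$ with probability $1-(1-\pi_k)^l$, where
$$
\pi_k=\mathbb P(\Delta_k\neq0).
$$
If $f$ takes values in $[0,1]$, then $\pi_k\ge2V_k$.

### 2.2 MOFAT pairs

MOFAT designs choose $z_k$ far from $x_k$. Our constructions allow this, because they need only the following condition.

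**Assumption 1.** *The pairs $(x_k,z_k)$, $k=1,\dots,p$, are independent, and $(x_k,z_k)$ has the same distribution as $(z_k,x_k)$.*

Besides independent copies, this covers randomized versions of the pairs of Song and Joseph (2026):

1. For a continuous factor, $x_k$ is uniform on $[0,1)$ and $z_k=x_k+1/2 \bmod 1$.
2. For a nominal factor with $m_k$ levels, $(x_k,z_k)$ is a uniform ordered pair of distinct levels. Then $V_k$ is $m_k/(m_k-1)$ times its value for independent copies.
3. For a discrete-numeric or ordinal factor, we choose one of the matched pairs of levels and orient it at random.

To *freeze* factor $k$ means to set $z_k=x_k$. The coordinate $x_k$ is still drawn at random. Freezing preserves Assumption 1, replaces $V_k$ and $\pi_k$ by zero, and leaves these quantities unchanged for the other factors.

## 3 Optimal run size for screening

### 3.1 One-shot and sequential designs

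In this section, $\mathbf z$ is an independent copy of $\mathbf x$. Let $\mathcal F(p,s)$ be the class of measurable models with values in $[0,1]$ and at most $s$ active factors.

A *sequential design* chooses each run from a random seed and the earlier outputs. It eventually stops and reports a set $\widehat S$ of factors. It is *one-shot* if the seed alone determines all its runs. The runs may be anywhere in the design space, and any analysis may be used to produce $\widehat S$.

**Definition 1.** A design is *valid* if, for every $f\in\mathcal F(p,s)$ and every $k$:

1. (Power) $\mathbb P(k\in\widehat S)\ge0.9$ if $V_k\ge\varepsilon$.
2. (False selection) $\mathbb P(k\in\widehat S)\le s/(10p)$ if $k$ is inert.

The second condition allows at most $s/10$ false selections on average. Let $n_{\rm seq}$ be the infimum, over valid sequential designs, of the worst-case expected run size on $\mathcal F(p,s)$. Define $n_{\rm one}$ likewise for one-shot designs.

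**Theorem 1.** *Let factor 1 be uniform on $[0,1]$. Let each other factor be uniform on $[0,1]$ or on a finite set of at least two levels. For all $2\le s\le p$ and $0<\varepsilon\le1/10$,*
$$
n_{\rm one}\asymp\frac s\varepsilon\log\frac{ep}s,
\qquad\qquad
n_{\rm seq}\asymp\frac1\varepsilon+s\log\frac{ep}{1+s\varepsilon}.
$$
*The upper bounds hold for arbitrary independent factors, and with a fixed cap on the run size. The sequential upper bound is attained by a design that reports a factor only after observing two runs that differ in that factor alone and have different outputs.*

The case $s=p$ makes no sparsity assumption. There, $n_{\rm one}\asymp p/\varepsilon$, so the Sobol' design has the optimal order among one-shot designs. Strict OFAT designs and mixtures with space-filling designs can improve its worst-case screening cost by at most a constant factor. In contrast, $n_{\rm seq}\asymp1/\varepsilon+p\log\min(p,1/\varepsilon)$.

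### 3.2 Lower bounds

**Proposition 1.** *Under the conditions of Theorem 1:*

1. $n_{\rm seq}\ge c/\varepsilon$.
2. $n_{\rm seq}\ge cs\log(ep/s)$ *and* $n_{\rm one}\ge c(s/\varepsilon)\log(ep/s)$.
3. $n_{\rm seq}\ge cs\log\min(s,1/\varepsilon)$.

The first two bounds use a model that vanishes outside an unknown region of probability about $\varepsilon$. A sequential design can find the region first and then identify the factors. A one-shot design must pay for identification in every candidate region.

The third bound does not follow from counting the possible active sets. It uses a model in which different factors act in different regions. Its proof borrows the product-set and data-processing viewpoint of distributed estimation (Braverman et al., 2016).

## 4 Sequential OFAT designs by bifurcation

### 4.1 A symmetry property of OFAT pairs

Sequential bifurcation splits a group $U$ when $|\Delta_U|$ exceeds a threshold. For a general model, this can lose an important factor $k$, because the other members of the group may cancel its effect or switch it off. Starting from smaller groups helps, but the right size is unknown and varies with the base point.

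We choose the size by a short pilot experiment. At the base point $\mathbf x$, we change nested random groups of increasing size and record the first size at which the output moves by more than the threshold. All groups of about that size or larger are split unconditionally.

Now consider an OFAT pair $(\mathbf x,\mathbf x^{\{k\}})$ with a large effect. Bifurcation reaches $k$ provided that, at the smaller sizes, its companions do not disturb the output at the *other* end $\mathbf x^{\{k\}}$. So $k$ is reached whenever that end is at least as stable as $\mathbf x$. The two ends are exchangeable. If ties are broken by a coin, this event has probability exactly one half, whatever the model.

### 4.2 Construction of the design

Let $L=\lceil\log_2p\rceil$, and add inert dummy factors until there are $2^L$. Place the factors on the leaves of a complete binary tree, and identify each node with the group of factors below it. A node of height $h$ contains $2^h$ factors. The two nodes of height $L-1$ are called the *halves*. Write $U_h(k)$ for the node of height $h$ that contains $k$.

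**Algorithm 1** (one pass of bifurcation, with parameter $\lambda>0$).

1. Independently draw $(\mathbf x,\mathbf z)$, a uniformly random placement of the factors, and $\delta>0$ with $\delta^2$ uniform on $(0,\lambda/4)$. Run $\mathbf x$.
2. For each half $H$, do the following.
   - **Pilot.** Let $k^*$ be the factor on the leftmost leaf of the other half, and let $C_h=U_h(k^*)\setminus\{k^*\}$. Run $\mathbf x^{C_h}$ for $h=1,\dots,L-1$. Let $J$ be the least of these $h$ with $|\Delta_{C_h}|>\delta$, or $J=L$ if there is none.
   - **Bifurcation.** Visit $H$. To visit a node $U$ of height $h$, run $\mathbf x^U$. If $h\ge1$ and either $h\ge J$ or $|\Delta_U|>\delta$, split $U$ by visiting both children.
   - **Comparison.** For each visited leaf $k$ with $|\Delta_k|>2\delta$, let $J_k$ be the least $h\in\{1,\dots,L-1\}$ with $|f(\mathbf x^{U_h(k)})-f(\mathbf x^{\{k\}})|>\delta$, or $J_k=L$ if there is none. Record a *hit* for $k$ if $J_k>J$. If $J_k=J$, record a hit with probability $1/2$.
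3. Return $W_k=\max(\Delta_k^2,\lambda)$ for each factor that is hit, and $W_k=0$ for the others.

The comparison needs no new runs, because all ancestors of a visited leaf within its half have been visited. To state the cost, define the nondecreasing concave function
$$
\psi(t)=2L+1+2\sum_{j=1}^{L-1}\min(2^j,24t),\qquad t\ge0 .
$$

**Theorem 2.** *Under Assumption 1, for any square-integrable $f$ and any $\lambda>0$, Algorithm 1 satisfies:*

1. *(OFAT) Each hit for $k$ comes with two runs that differ only in factor $k$ and have different outputs.*
2. *(Unbiasedness) For every $k$,*
$$
\mathbb EW_k=V_k,\qquad \mathbb EW_k^2\le2\,\mathbb E\{(\Delta_k^2/2)^2\}+\lambda V_k .
$$
*If $f$ takes values in $[0,1]$ and $\lambda=1$, then $k$ is hit with probability exactly $V_k$.*
3. *(Run size) The expected number of runs is at most $\psi(V_+/\lambda)\le48(1+V_+/\lambda)L$.*

For every factor with $V_k\ge\lambda$, the second moment of $W_k$ is at most three times that of Jansen's estimate from a full set of $p+1$ OFAT runs. Taking $\lambda=\mathrm{Var}(f)$ gives unbiased estimates of all $p$ total effects from $O\{(1+\nu)\log p\}$ expected runs, where $\nu$ is the mean dimension. The algorithm does not need to know $\nu$.

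### 4.3 Freezing the detected factors

Repeated passes would spend many runs rediscovering the strongest factors. We avoid this by inverse binomial sampling (Haldane, 1945).

Fix an integer $r\ge1$. Perform $N=\lceil r/\varepsilon\rceil$ passes with $\lambda=1$ and fresh randomness, and freeze each factor after its $r$-th hit. Let $\widehat V_k$ be the number of hits for $k$ divided by the number of passes in which $k$ was unfrozen. The cost depends on the *effective number of factors*
$$
s_\varepsilon=\sum_{k=1}^p\min(1,V_k/\varepsilon).
$$
This is at most the number of active factors, and at most $V_+/\varepsilon$.

**Theorem 3.** *Let Assumption 1 hold, let $f$ take values in $[0,1]$, and let $0<\varepsilon\le1/2$. For every $k$ and every $\eta\in(0,1]$,*
$$
\mathbb P\big\{|\widehat V_k-V_k|>\eta\max(V_k,\varepsilon)\big\}\le2e^{-\eta^2r/26}.
$$
*Factor $k$ is hit at least once with probability $1-(1-V_k)^N$. The expected run size is at most*
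$$
N\psi(\varepsilon s_\varepsilon)\le Cr\Big(\frac1\varepsilon+s_\varepsilon\Big)\log\frac{ep}{1+\varepsilon s_\varepsilon}.
$$

No factor needs to be exactly inert, and $s_\varepsilon$ need not be known. With $\eta=1/5$ and a large constant $r$, the rule $\widehat V_k\ge3\varepsilon/4$ separates $V_k\ge\varepsilon$ from $V_k\le\varepsilon/2$. Taking $r$ of order $\eta^{-2}\log p$ makes the accuracy simultaneous over all factors.

## 5 Sequential designs for very sparse models

Theorem 3 gives the optimal screening cost when $s\ge1/\varepsilon$. For smaller $s$, most passes find nothing, yet each pays about $2L$ runs for its pilots. We now reduce this overhead to a constant.

Draw $(\mathbf x,\mathbf z)$, and give each distinct output value an independent fair binary label when it is first observed. Identify $\mathbf u\in\{0,1\}^p$ with a group of factors, and let $g(\mathbf u)$ be the label of $f(\mathbf x^{\mathbf u})$. Each evaluation of $g$ is one run. Write $\oplus$ for addition modulo two and $\mathbf e_k$ for the $k$-th unit vector. A *$j$-perturbation* of $\mathbf u$ flips each coordinate independently with probability $2^{-j}$.

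**Algorithm 2** (one pass with a preliminary test).

1. Draw independent uniform $\mathbf v,\mathbf v'\in\{0,1\}^p$. If $g(\mathbf v)=g(\mathbf v')$, stop.
2. Otherwise, do the following independently for $j=1,\dots,L+1$.
   - **Pilot.** Let $\mathbf u$ be either $\mathbf v$ or a $j$-perturbation of $\mathbf v$, each with probability $1/2$. Evaluate $g$ at $\mathbf u$ and at two independent $j$-perturbations of $\mathbf u$. Go to the next $j$ unless both values differ from $g(\mathbf u)$.
   - **Group tests.** Put $\rho=2^{-j-1}$. Draw $\lceil80\log(4p)/\rho\rceil$ independent vectors $\mathbf b$ with independent Bernoulli$(\rho)$ entries. For each, observe $Y=\mathbb I\{g(\mathbf u\oplus\mathbf b)\ne g(\mathbf u)\}$. The score of factor $i$ is the average of $Y(b_i-\rho)/\rho$.
   - **Confirmation.** For the $\min(p,36/\rho)$ factors $i$ with the highest scores, evaluate $g(\mathbf u\oplus\mathbf e_i)$. Record a hit for $i$ if the value differs from $g(\mathbf u)$.

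The preliminary test looks for a point with the less common label. The best base point for detecting a factor may lie near such a point without having that label itself. This is why the pilot is allowed to move away from $\mathbf v$.

**Theorem 4.** *Let Assumption 1 hold, let $f$ be any measurable model, and let $l$ be a positive integer. Perform $3000\,l$ passes of Algorithm 2, each with a fresh pair $(\mathbf x,\mathbf z)$ and fresh labels. Freeze each factor after the pass in which it is first hit, and let $\widehat S$ be the set of factors hit. Then:*

1. *(OFAT) Each $k\in\widehat S$ comes with two runs that differ only in factor $k$ and have different outputs.*
2. *(Power) $\mathbb P(k\in\widehat S)\ge1-e^{-l\pi_k}$ for every $k$.*
3. *(Run size) The expected number of runs is at most $C\{l+\mathbb E|\widehat S|\log(2p)\}$.*

The design has essentially the detection guarantee of an OFAT design with $l(p+1)$ runs. It pays a constant per base point and a logarithm per factor actually found.

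## 6 One-shot designs

For one-shot screening, we use the familiar isolation principle of nonadaptive group testing (Kautz and Singleton, 1964). See Bshouty and Costa (2016) for nonadaptive learning of functions of few variables.

Let $K=\lceil8\log(20p/s)\rceil$ and $l=\lceil3/(2\varepsilon)\rceil$. Form $K$ independent partitions, each assigning the factors independently and uniformly to $4s$ groups. For each of $l$ independent pairs $(\mathbf x,\mathbf z)$, run $\mathbf x$ and all $4sK$ points $\mathbf x^U$. The same partitions are used at every base point. Select $k$ if, at some base point, more than half of the $K$ groups containing $k$ have $\Delta_U\ne0$.

**Proposition 2.** *For $\varepsilon\le1/10$, this design is valid and has $l(1+4sK)\le C(s/\varepsilon)\log(ep/s)$ runs.*

## 7 Conclusion

We have determined the run size of model-free screening up to universal constants. Without sparsity, the cost $l(p+1)$ of OFAT designs has the best possible order for a one-shot experiment. A sequential experiment replaces the product by a sum, and can still support every selected factor by an OFAT pair. The same approach estimates the total effects, for qualitative and quantitative factors alike.

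The results concern deterministic models, and the designs of Sections 5 and 6 require exactly reproducible outputs. The lower bounds use one continuous factor, so purely discrete problems with few levels can be easier. We have not optimized the constants or made numerical comparisons. Algorithm 2 in particular has large constants and serves mainly to establish the optimal order, so Algorithm 1 is the natural candidate for implementation. It remains open how the optimal run size depends on the number of batches in which the runs are made.

## Supplementary Materials

### S1 Preliminaries

We use Bernstein's inequality in its maximal form. If $X_1,\dots,X_n$ are independent and centered, $|X_i|\le B$, and their variances sum to at most $v$, then
$$
\mathbb P\Big(\max_{t\le n}|X_1+\dots+X_t|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2v+2Ba/3}\Big).\tag{1}
$$

For $g:\{0,1\}^p\to\mathbb R$ and uniform $\mathbf u$, let $\hat g(S)=\mathbb E\{g(\mathbf u)(-1)^{\sum_{i\in S}u_i}\}$. Identify groups with their indicator vectors. Parseval's identity (O'Donnell, 2014) gives
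$$
\mathbb E\{g(\mathbf u\oplus U)-g(\mathbf u)\}^2=4\sum_{S:\,|S\cap U|\text{ odd}}\hat g(S)^2.\tag{2}
$$
The next lemma is a standard form of the inequality of Efron and Stein (1981).

**Lemma 1.** *Under Assumption 1, $\mathbb E\Delta_U^2\le2\sum_{k\in U}V_k$ for every fixed $U$.*

*Proof.* For any $\mathbf u$, exchanging $x_k$ and $z_k$ at all $k$ with $u_k=1$ preserves the distribution of $(\mathbf x,\mathbf z)$. Hence
$$
(\mathbf x^{\mathbf u},\mathbf x^{\mathbf u\oplus U})\ \text{ has the same distribution as }\ (\mathbf x,\mathbf x^U).\tag{3}
$$
Apply (2) to $\mathbf u\mapsto f(\mathbf x^{\mathbf u})$, for $U$ and for each singleton in $U$. Use $\mathbb I\{|S\cap U|\text{ odd}\}\le\sum_{k\in U}\mathbb I\{k\in S\}$ and average over $(\mathbf x,\mathbf z)$. By (3), $\mathbb E\Delta_U^2\le\sum_{k\in U}\mathbb E\Delta_k^2$. ∎

### S2 Proof of Theorem 2

Part 1 holds by construction.

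**Unbiasedness.** Fix $k$. Let $J$, $k^*$, and $C_h$ be those used when processing the half that contains $k$. Define $J_k$ by the formula in the algorithm, whether or not $k$ is visited.

Suppose that $|\Delta_k|>2\delta$ and $J_k\ge J$. For $J\le h\le L-1$, the node $U_h(k)$ is split whenever it is visited. For $1\le h<J$, we have $h<J_k$, so
$$
|\Delta_{U_h(k)}|\ge|\Delta_k|-|f(\mathbf x^{U_h(k)})-f(\mathbf x^{\{k\}})|>\delta,
$$
and the same is true. Therefore $k$ is visited. It follows that, given $(\mathbf x,\mathbf z,\delta)$ and the placement, the probability of a hit for $k$ is
$$
\mathbb I\{|\Delta_k|>2\delta\}\,\kappa,\qquad\text{where }\ \kappa=\mathbb I\{J_k>J\}+\tfrac12\mathbb I\{J_k=J\}.
$$

Label the leaves by binary strings of length $L$, so that a node of height $h$ consists of the leaves with the same first $L-h$ digits. Let $a$ and $a^*$ be the leaves of $k$ and $k^*$. Note that $a$ determines $a^*$. Define a transformation $\Phi$ of the random inputs as follows:

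- Exchange $x_k$ and $z_k$, and keep the other coordinates and $\delta$.
- Leave $k$ and $k^*$ in place.
- Move the factor on every other leaf $v$ to the leaf $v\oplus a\oplus a^*$.

Given $a$, this applies a fixed permutation to the remaining leaves. By Assumption 1, $\Phi$ therefore preserves the joint distribution.

The map $v\mapsto v\oplus a\oplus a^*$ exchanges the height-$h$ nodes above $a$ and $a^*$, which are disjoint for $h\le L-1$. So $\Phi$ exchanges the groups $U_h(k)\setminus\{k\}$ and $C_h$. Also, for each group $D$ not containing $k$, including the empty group, exchanging $x_k$ and $z_k$ exchanges the points $\mathbf x^D$ and $\mathbf x^{D\cup\{k\}}$. Consequently, for every $h\le L-1$, $\Phi$ exchanges
$$
|f(\mathbf x^{C_h})-f(\mathbf x)|\qquad\text{and}\qquad|f(\mathbf x^{U_h(k)})-f(\mathbf x^{\{k\}})| .
$$
Thus $\Phi$ exchanges $J$ and $J_k$, sends $\kappa$ to $1-\kappa$, and fixes $\Delta_k^2$ and $\delta$. For any nonnegative measurable $F$,
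$$
\mathbb E\big[F(\Delta_k^2)\mathbb I\{k\text{ is hit}\}\big]
=\tfrac12\mathbb E\big[F(\Delta_k^2)\mathbb I\{|\Delta_k|>2\delta\}\big]
=\tfrac12\mathbb E\big[F(\Delta_k^2)\min(1,\Delta_k^2/\lambda)\big].
$$
Taking $F(t)=\max(t,\lambda)$ gives $\mathbb EW_k=V_k$. Taking its square gives
$$
\mathbb EW_k^2=\tfrac12\mathbb E\{\Delta_k^2\max(\Delta_k^2,\lambda)\}\le\tfrac12\mathbb E\Delta_k^4+\lambda V_k .
$$
Taking $F=1$ gives the hit probability when $\Delta_k^2\le1=\lambda$.

**Run size.** The factors on any fixed set of $t$ leaves form a uniformly random group $U$ of size $t$, independent of $(\mathbf x,\mathbf z,\delta)$. By Lemma 1,
$$
\mathbb P(|\Delta_U|>\delta)\le4\,\mathbb E\Delta_U^2/\lambda\le8t\,2^{-L}V_+/\lambda .
$$
Since $|C_1|+\dots+|C_h|\le2^{h+1}$, each half has $\mathbb P(J\le h)\le16\cdot2^{h-L}V_+/\lambda$ for $h\le L-1$. A given node of height $h$ is therefore split with probability at most $24\cdot2^{h-L}V_+/\lambda$. There are $2^{L-h}$ such nodes, so the expected number of splits at height $h$ is at most $\min(2^{L-h},24V_+/\lambda)$.

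Each split costs two runs. The base point, the pilots, and the two halves cost $2L+1$ runs in total. Summing over $h=1,\dots,L-1$ gives $\psi(V_+/\lambda)$. ∎

### S3 Proof of Theorem 3

We first show that
$$
\psi(t)\le C(1+t)\log\frac{ep}{1+t},\qquad0\le t\le p-1.\tag{4}
$$
Put $u=1+t$. In the sum defining $\psi$, the terms with $2^j\le u$ total at most $2u$. Since $2^{L-1}<p$, at most $1+\log_2(p/u)$ terms remain, and each is at most $24u$. Finally, $2L+1\le C\log(ep)\le Cu\log(ep/u)$, because $u\log(ep/u)$ is increasing on $[1,p]$.

**Run size.** Condition on the earlier passes. Theorem 2 applies with the currently frozen factors, so each unfrozen $k$ is hit with conditional probability $V_k$. Let $T_t$ be the sum of $V_k$ over the factors unfrozen in pass $t$. Then $\sum_t\mathbb ET_t$ is the expected total number of hits. As $r\le N\varepsilon$,
$$
\sum_{t=1}^N\mathbb ET_t\le\sum_k\min(r,NV_k)\le N\varepsilon s_\varepsilon .
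$$
By Jensen's inequality, the expected run size is at most $\sum_t\mathbb E\psi(T_t)\le N\psi(\varepsilon s_\varepsilon)$. Now use (4), with $N\le2r/\varepsilon$ and $\varepsilon s_\varepsilon\le p/2\le p-1$.

**Accuracy.** Fix $k$ and write $V=V_k$. The case $V=0$ is immediate, so assume $V>0$. After $k$ is frozen, continue its hit indicators by independent Bernoulli$(V)$ variables. The resulting sequence is independent Bernoulli$(V)$, which gives the stated probability of at least one hit.

Let $S_t$ be its partial sums. Let $\tau$ be the first $t\le N$ with $S_t=r$, or $N$ if there is none. Then $\widehat V_k=S_\tau/\tau$. Put $n_0=\min(N,\lceil2r/V\rceil)$, so that $n_0V\le3r$. By (1), outside an event of probability at most $2e^{-\eta^2r/26}$,
$$
|S_t-tV|\le\eta r/2\qquad\text{for all }t\le n_0 .
$$
Suppose this holds. Either $n_0=N$ or $S_{n_0}\ge3r/2$, so $\tau\le n_0$. If $\tau=N$, then $\tau\ge r/\varepsilon$. Otherwise $S_\tau=r$, which forces $\tau V\ge r/2$. In both cases $\tau\ge r/\{2\max(V,\varepsilon)\}$, and
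$$
|\widehat V_k-V|\le\frac{\eta r}{2\tau}\le\eta\max(V,\varepsilon).\qquad∎
$$

### S4 Proof of Theorem 4

First fix a function $g:\{0,1\}^p\to\{0,1\}$. Expectations of functions on the cube are under the uniform distribution. Define
$$
\mathrm{Inf}_k=\mathbb P\{g(\mathbf u)\ne g(\mathbf u\oplus\mathbf e_k)\},\qquad \mathrm{Inf}=\sum_k\mathrm{Inf}_k=4\sum_S|S|\hat g(S)^2,
$$
where the last equality follows from (2). Let $P_j$ be the operator that averages over $j$-perturbations. It is self-adjoint and multiplies $\hat g(S)$ by $(1-2^{1-j})^{|S|}$. The probability that a $j$-perturbation of $\mathbf u$ changes $g$ is
$$
q_j(\mathbf u)=|g(\mathbf u)-P_jg(\mathbf u)|.
$$

**Step 1: cost of one pass.** The preliminary test is passed with probability $2\mathrm{Var}(g)\le\mathrm{Inf}/2$. The pilots then cost $3(L+1)$ runs.

Ignoring the preliminary test can only increase the remaining cost. Without it, the point $\mathbf u$ at level $j$ is uniform, so the group tests are reached with probability $\mathbb Eq_j^2$. They cost at most $C2^j\log(2p)$ runs, including confirmation. Moreover,
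$$
\sum_{j\ge1}2^j\,\mathbb Eq_j^2
\le\sum_S\hat g(S)^2\sum_{j\ge1}2^j\min(1,2^{1-j}|S|)^2
\le8\sum_S|S|\hat g(S)^2=2\,\mathrm{Inf}.
$$
For the second inequality, the terms with $2^j\le2|S|$ and those with $2^j>2|S|$ each sum to at most $4|S|$. One pass therefore has expected cost at most
$$
2+C\log(2p)\,\mathrm{Inf}.\tag{5}
$$

**Step 2: good base points.** Let $d(\mathbf u)$ be the largest $j\ge1$ with $q_j(\mathbf u)>1/4$, or zero if there is none. Since $q_j\le p2^{-j}$, we have $d\le L+1$. Fix $k$ and write $\mathbf u'=\mathbf u\oplus\mathbf e_k$. For $j=1,\dots,L+1$, let
$$
w_j(\mathbf u)=\mathbb I\{g(\mathbf u)\ne g(\mathbf u'),\ d(\mathbf u)=j\ge d(\mathbf u')\},\qquad\omega=\sum_j\mathbb Ew_j .
$$
Note that $\sum_jw_j\in\{0,1\}$. A $1$-perturbation is a uniform point, so $q_1(\mathbf u)+q_1(\mathbf u')=1$ whenever $g(\mathbf u)\ne g(\mathbf u')$. At least one end of every such pair therefore has $\sum_jw_j=1$. Hence
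$$
\omega\ge\mathrm{Inf}_k/2.\tag{6}
$$

We claim that if level $j$ uses a point $\mathbf u$ with $w_j(\mathbf u)=1$, then it hits $k$ with probability at least $1/32$. The pilot is passed with probability $q_j(\mathbf u)^2>1/16$. The score of factor $i$ has mean
$$
\beta_i=\mathbb P(Y=1\mid b_i=1)-\mathbb P(Y=1).
$$
Both $q_{j+1}(\mathbf u)$ and $q_{j+1}(\mathbf u')$ are at most $1/4$. In particular, $\mathbb P(Y=1)\le1/4$. Given $b_k=1$, the tested point is a $(j+1)$-perturbation of $\mathbf u'$ conditioned not to flip coordinate $k$. Since $\rho\le1/4$,
$$
\mathbb P(Y=0\mid b_k=1)\le q_{j+1}(\mathbf u')/(1-\rho)\le1/3 .
$$
Thus $\beta_k\ge5/12$.

The variables $(b_i-\rho)/\sqrt{\rho(1-\rho)}$ are centered and orthonormal. Bessel's inequality gives $\sum_i\beta_i^2\le\mathrm{Var}(Y)/\rho\le1/(4\rho)$. So at most $36/\rho$ factors have $\beta_i\ge1/12$.

Each summand of a score has variance at most $1/\rho$ and lies in an interval of length $1/\rho$. By (1) and a union bound, all $p$ scores are within $1/6$ of their means with probability at least $1-2p(4p)^{-80/76}\ge1/2$. On this event, the score of $k$ is at least $1/4$, and every factor scoring at least as high has $\beta_i\ge1/12$. Hence $k$ is among the factors tested for confirmation, and it is hit. This proves the claim.

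**Step 3: reaching a good base point.** Let $A$ be one of $\{g=0\}$ and $\{g=1\}$, chosen so that $\mathbb P(A)\le1/2$. Put
$$
Z=\sum_{j=1}^{L+1}\tfrac12(w_j+P_jw_j).
$$
The $j$-th term of $Z(\mathbf v)$ is the probability that level $j$, started from $\mathbf v$, picks a point with $w_j=1$. If $\mathbf v\in A$, the preliminary test is passed with probability at least $1/2$. The levels are independent given $\mathbf v$, so
$$
\mathbb P(k\text{ is hit})\ge\tfrac12\mathbb E\{\mathbb I_A(1-e^{-Z/32})\}
\ge\frac{\mathbb E(\mathbb I_AZ)}{64}-\frac{\mathbb EZ^2}{4096}.\tag{7}
$$

If $w_j(\mathbf u)=1$, then either $\mathbf u\in A$ or $P_j\mathbb I_A(\mathbf u)=q_j(\mathbf u)>1/4$. By self-adjointness,
$$
\mathbb E(\mathbb I_AZ)=\sum_j\mathbb E\{w_j\cdot\tfrac12(\mathbb I_A+P_j\mathbb I_A)\}\ge\omega/8.\tag{8}
$$

For the second moment, we use the classical argument for the dual of Doob's maximal inequality. Take independent uniform variables $t_1,\dots,t_p$ on $[0,1]$. Let $E_j$ average uniformly over the coordinates $i$ with $t_i\le2^{1-j}$. The mean of $E_j$ over $t_1,\dots,t_p$ is $P_j$.

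For fixed $t_1,\dots,t_p$, the $E_j$ are conditional expectations with $E_jE_h=E_h$ for $h\le j$. Therefore
$$
\mathbb E\Big(\sum_jE_jw_j\Big)^2\le2\sum_{h\le j}\mathbb E\{(E_hw_h)(E_jw_j)\}=2\sum_{h\le j}\mathbb E\{(E_hw_h)\,w_j\}\le2\omega,
$$
where the last step uses $\sum_jw_j\le1$. Jensen's inequality gives $\mathbb E(\sum_jP_jw_j)^2\le2\omega$. Also $\mathbb E(\sum_jw_j)^2=\omega$, so $\mathbb EZ^2\le2\omega$. Combining this with (6)–(8),
$$
\mathbb P(k\text{ is hit})\ge\frac{3\omega}{2048}\ge\frac{3\,\mathrm{Inf}_k}{4096}.\tag{9}
$$

**Step 4: all passes.** Condition on the earlier passes, and average over the fresh pair and labels. By (3), the mean of $\mathrm{Inf}_k$ is $\pi_k/2$ if $k$ is unfrozen and zero otherwise. By (9), an unfrozen $k$ is hit with conditional probability at least $\pi_k/3000$. This proves part 2.

Each factor is hit in at most one pass. Hence
$$
\sum_{t=1}^{3000l}\mathbb E\sum_{k\text{ unfrozen in pass }t}\pi_k\le3000\,\mathbb E|\widehat S|.
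$$
Summing (5) over the passes proves part 3. Different labels imply different outputs, which proves part 1. ∎

### S5 Proof of Proposition 1

For each $k\ge2$, choose a $\{0,1\}$-valued function $\chi_k$ of $x_k$ whose mean lies in $[1/3,2/3]$. Its variance is at least $2/9$.

Consider a valid design with finite worst-case expected run size, and let $n$ be its number of runs. Let $\mathcal O$ consist of its seed and all observed outputs, so that $\widehat S$ is a function of $\mathcal O$. We use data processing and two other standard facts (Cover and Thomas, 2006):

- If $\theta$ has independent components, then $\sum_iI(\theta_i;\mathcal O)\le I(\theta;\mathcal O)$.
- A random word from a prefix-free binary code has entropy at most $\log2$ times its expected length.

**Part 1.** Split $[0,1]$ into $M=\lfloor1/(5\varepsilon)\rfloor\ge1/(10\varepsilon)$ equal intervals. For each interval $G$, the model $\mathbb I\{x_1\in G\}\chi_2$ has $V_2\ge2/(9M)\ge\varepsilon$. Factor 2 is thus selected with probability at least $0.9$ under this model, and at most $0.1$ under $f=0$.

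With the same seed, the two executions agree until a run has $x_1\in G$. So under $f=0$, each interval is visited with probability at least $0.8$. Therefore $\mathbb En\ge0.8M$.

**Part 2.** From the factors $2,\dots,p$, form $s-1$ disjoint blocks of size $b=\lfloor(p-1)/(s-1)\rfloor$. Independently for each block $i$, let $\theta_i$ be uniform over its $b$ factors and an extra symbol $0$. Put $\chi_0=0$. For a fixed interval $G$ from part 1, consider
$$
f(\mathbf x)=\mathbb I\{x_1\in G\}\,(\chi_{\theta_1}\oplus\dots\oplus\chi_{\theta_{s-1}})\in\mathcal F(p,s).
$$
A factor $k$ in block $i$ has $V_k\ge\varepsilon$ if $\theta_i=k$, and is inert otherwise. Since $bs\le2p$, validity gives
$$
\mathbb P(k\in\widehat S\mid\theta_i=k)\ge0.9,\qquad
\mathbb P(k\in\widehat S)\le\frac{1+bs/(10p)}{b+1}\le\frac{1.2}{b+1}\le0.6 .
$$
Let $\mathrm{kl}$ denote the relative entropy between Bernoulli distributions. Write $I(\theta_i;\mathcal O)$ as an average of relative entropies over the values of $\theta_i$. For the value $k$, apply data processing to $\mathbb I\{k\in\widehat S\}$. This yields
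$$
I(\theta_i;\mathcal O)\ge\frac b{b+1}\,\mathrm{kl}\Big(0.9,\frac{1.2}{b+1}\Big)\ge c\log\{e(b+1)\}\ge c\log\frac{ep}s .
$$
Here we used $\mathrm{kl}(0.9,q)\ge\max\{0.18,\ 0.9\log(1/q)-\log2\}$ for $q\le0.6$, and $b+1\ge p/s$.

Let $n_G$ count the runs with $x_1\in G$. All other runs return zero. Given the seed, the binary outputs of these $n_G$ runs determine the execution, and their possible values form a prefix-free code. The seed is independent of $\theta$, so
$$
(\log2)\,\mathbb En_G\ge I(\theta;\mathcal O)\ge c(s-1)\log(ep/s).
$$
The sequential bound follows from $n\ge n_G$. For a one-shot design, the runs do not depend on the model and $n=\sum_Gn_G$. Summing over the $M$ intervals gives the one-shot bound.

**Part 3.** Let $m=\min\{s-1,\lfloor1/(10\varepsilon)\rfloor\}$. If $m<8$, then $\min(s,1/\varepsilon)<80$ and part 2 suffices. Assume $m\ge8$. Form $R=\lfloor(s-1)/m\rfloor$ disjoint blocks $B_1,\dots,B_R$ of $m$ factors from $2,\dots,p$.

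Split $[0,1]$ into $M'$ equal cells. For each cell $j$ and block $i$, draw $\theta_{ji}$ independently and uniformly from $B_i$. When $x_1$ is in cell $j$, put
$$
f(\mathbf x)=\chi_{\theta_{j1}}\oplus\dots\oplus\chi_{\theta_{jR}} .
$$
This model belongs to $\mathcal F(p,s)$. For $k\in B_i$, $V_k$ is at least $2/9$ times the fraction of cells with $\theta_{ji}=k$. As $M'$ grows, this fraction converges in probability to $1/m\ge10\varepsilon$. Choose $M'$ so that $\mathbb P(V_k\ge\varepsilon)\ge0.9$ for each such $k$. Then $\mathbb P(k\in\widehat S)\ge0.8$.

Each run constrains only one of the vectors $\theta_j=(\theta_{j1},\dots,\theta_{jR})$. The set of parameters consistent with $\mathcal O$ is therefore a product over cells, and the vectors $\theta_j$ are independent given $\mathcal O$. For $k\in B_i$, define
$$
\gamma_{jk}=\mathbb P(\theta_{ji}=k\mid\mathcal O),\qquad d_{jk}=\frac{m\gamma_{jk}-1}{m-1},\qquad Q_k=\sum_j\mathbb Ed_{jk}^2 .
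$$
We have $\mathbb E\gamma_{jk}=1/m$. For $j\ne j'$, conditional independence gives $\mathbb E(\gamma_{jk}\gamma_{j'k})=\mathbb P(\theta_{ji}=\theta_{j'i}=k)=1/m^2$. Hence the $d_{jk}$ are orthogonal in $j$, and $\mathbb E(\sum_jd_{jk})^2=Q_k$.

We first bound $Q_k$ from below. On the event $\mathcal E_k=\{\theta_{ji}\ne k\text{ for all }j\}$, factor $k$ is inert. The likelihood ratio of $\mathcal O$ given $\mathcal E_k$, relative to its unconditional distribution, is
$$
\Lambda_k=\frac{\mathbb P(\mathcal E_k\mid\mathcal O)}{\mathbb P(\mathcal E_k)}=\prod_j\frac{1-\gamma_{jk}}{1-1/m}=\prod_j(1-d_{jk}).
$$
By Markov's inequality, with probability at least $1-32Q_k$ we have both $|\sum_jd_{jk}|\le1/4$ and $\sum_jd_{jk}^2\le1/16$. Since $\log(1-d)\ge-d-d^2$ for $|d|\le1/4$, these imply $\Lambda_k\ge e^{-5/16}>0.7$. Thus
$$
0.1\ge\mathbb P(k\in\widehat S\mid\mathcal E_k)=\mathbb E(\Lambda_k\mathbb I\{k\in\widehat S\})\ge0.7(0.8-32Q_k),
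$$
and so $Q_k\ge1/50$.

Next we relate $Q_k$ to the run size. Let $\varphi(t)=t\log t-t+1$. Taylor's formula gives
$$
\varphi(t)=(t-1)^2\int_0^1\frac{1-v}{1+v(t-1)}\,dv,
$$
and the integral decreases in $t$. Hence $\varphi(t)\ge\varphi(m)(t-1)^2/(m-1)^2$ for $0\le t\le m$. Since $\varphi(m)/m\ge\log m-1$,
$$
I(\theta_{ji};\mathcal O)=\frac1m\sum_{k\in B_i}\mathbb E\varphi(m\gamma_{jk})\ge(\log m-1)\sum_{k\in B_i}\mathbb Ed_{jk}^2 .
$$
All outputs are binary, so the prefix-code argument gives
$$
(\log2)\,\mathbb En\ge I(\theta;\mathcal O)\ge\sum_{j,i}I(\theta_{ji};\mathcal O)\ge(\log m-1)\frac{Rm}{50}.
$$
Finally, $Rm\ge(s-1)/2$ and $m\ge\max\{8,\min(s,1/\varepsilon)/20\}$. The right side is therefore at least $cs\log\min(s,1/\varepsilon)$. ∎

### S6 Proof of Proposition 2

Fix $k$. Call a partition *clean* if the group containing $k$ has no other active factor. Each partition is clean with probability at least $3/4$, independently of the others. By Hoeffding's inequality, more than half are clean except with probability at most $e^{-K/8}\le s/(20p)$.

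For a clean partition, the group $U$ containing $k$ has $\Delta_U=\Delta_k$ at every base point. So when more than half are clean, $k$ is selected exactly when $\Delta_k\ne0$ at some base point. An inert factor is thus selected with probability at most $s/(20p)$. If $V_k\ge\varepsilon$, then $\pi_k\ge2\varepsilon$, and $k$ is missed with probability at most $1/20+e^{-3}<0.1$. ∎

### S7 Proof of Theorem 1

The one-shot statement follows from Propositions 1 and 2. The sequential lower bound follows by averaging the three sequential bounds of Proposition 1, because
$$
\log\frac{ep}{1+s\varepsilon}\le\log\frac{ep}s+\log\min(s,1/\varepsilon).
$$

For the sequential upper bound, first suppose $s\varepsilon\ge1$. Use the design of Theorem 3 with $r=3$, and report every factor that is hit. Since $s_\varepsilon\le s$, inequality (4) bounds the expected run size by
$$
N\psi(s\varepsilon)\le Cs\log\{ep/(1+s\varepsilon)\}.
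$$

If $s\varepsilon<1$, use Theorem 4 with $l=\lceil3/(2\varepsilon)\rceil$. Only active factors are hit, so the expected run size is at most $C\{1/\varepsilon+s\log(2p)\}$. This has the required order, because $1+s\varepsilon<2$.

In both cases, every reported factor comes with an OFAT pair having different outputs, so no inert factor is reported. A factor with $V_k\ge\varepsilon$ is missed with probability at most $e^{-3}$.

To obtain a fixed cap, stop the design at 20 times the bound on its expected run size, and report the factors hit so far. By Markov's inequality, this changes the outcome with probability at most $1/20$. Since $e^{-3}+1/20<0.1$, the capped design is valid. ∎
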